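\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{geometry}

\newtheorem*{define}{Definition}
\newtheorem{propos}{Proposition}
\newtheorem{assume}{Assumption}
\newtheorem{lemm}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\sh}{\overline{s}}
\newcommand{\sd}{\underline{s}}
\newcommand{\eb}{\overline{\epsilon}}

\begin{document}

\title{\Large Neutrally Stable Positional Preferences in Anti-Coordination Games: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{staab} studies individuals who take fair gambles over consumption and use the outcomes to assign roles in an anti-coordination game. His main result is that some preferences over lotteries and stage game outcomes form a neutrally stable type. This paper gives a short, self-contained proof in the same model, where fitness is increasing and concave and miscoordination yields no social good. The type has positional preferences under which residents adopt the lottery of any positive share of mutants. What remains is a sign check in a $2\times2$ game. The rank-dependent type of the original proof is treated separately. With all fair and bounded lotteries available, it is neutrally stable if consumption and the social good are weak complements, but not if they are strict substitutes.
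\end{abstract}

\section{Introduction}

A concern for relative standing can make a fair gamble attractive to someone who would otherwise avoid risk.\footnote{See \citet{robson92}, \citet{becker} and \citet{ray}.} \citet{staab} offers an evolutionary account of such concerns. When two individuals must take different roles, any visible difference between them can settle who leads \citep{smith}. In \citet{herold} the difference is a free label. In Staab's model it is a consumption level, produced by a lottery. His main result, Proposition~2, states that a neutrally stable type can be built from preferences over stage game outcomes together with preferences over lotteries that depend only on one's endowment and the aggregate consumption distribution.\footnote{Numbered references are to the revised version of that paper, whose title is given in the bibliography.}

The original proof, the only one we know of, passes through three lemmas and a sufficient condition for stability, and takes its equilibrium distribution from a theorem of \citet{ray}. The proof given here needs none of these. Its idea is to choose preferences whose unique best reply to a consumption distribution is that same distribution. If residents choose $L$ and a share $\epsilon>0$ of mutants choose $L'$, equilibrium then requires $L=(1-\epsilon)L+\epsilon L'$, that is, $L=L'$. Mutants have no advantage in consumption, and consumption does not tell them who else is a mutant. When they are rare, they can do no better than follow the residents' convention. The argument works for every menu of fair and bounded lotteries, with mixing allowed as in the original, and gives an explicit invasion barrier.

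The hierarchical convention and the way a type is assembled are Staab's. The preferences over lotteries combine the relative deprivation of \citet{yitzhaki}, which \citet{stark} links to risk-taking, with a dual utility of \citet{yaari}. Their best-reply property is the known strict propriety of the continuous ranked probability score \citep{matheson,gneiting}. Preferences outside expected utility have been used in evolutionary models before, by \citet{widekind}, who takes types to be observable. With unobservable types, it is well understood that maximizing fitness itself protects against invasion \citep{dekel,alger}. That observation does not give a type of the required form, since such a player's ranking of lotteries depends on how others play the stage game, and not on their consumption alone.

Our type differs from Staab's, which maximizes expected utility over consumption and rank. Some change is unavoidable: with all fair and bounded lotteries available, his type is not neutrally stable if the two goods are strict substitutes, a case his assumptions allow. For the same menu we prove directly that his type has a unique equilibrium in a pure population, and that it is neutrally stable if the goods are weak complements. The short proof does not use these further results.

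Section~\ref{sec:model} sets out the model. Section~\ref{sec:results} considers the stage game, then the choice of lotteries, and then the stability of the two types. Section~\ref{sec:discuss} compares them. Appendix~\ref{app:proofs} contains the whole proof of the main result, and Appendix~\ref{app:rank} deals with the rank-dependent type.

\section{The Model}\label{sec:model}

The model is that of \citet{staab}. There is a unit mass of individuals, each endowed with $c_0>0$ units of a consumption good. Someone who ends up with consumption $c>0$ and an amount $s\ge0$ of a social good has fitness $f(c,s)\in\R$.

\begin{assume}\label{as:1}
The function $f$ is continuous. In each argument it is strictly increasing and twice differentiable.
\end{assume}

\begin{assume}\label{as:2}
In each argument $f$ is strictly concave. For every $s$, we have $f(c,s)\to-\infty$ and $\partial_c f(c,s)\to\infty$ as $c\to0$, while $\partial_c f(c,s)\to0$ as $c\to\infty$.
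\end{assume}

Both assumptions are maintained throughout, and we put $f(0,s)=-\infty$.

We describe a lottery by the distribution function of final consumption. Let $\Lo(c)$ be the set of distributions on $[0,\infty)$ with bounded support and mean $c$. These are the fair and bounded lotteries at endowment $c$. Since players may mix over whatever lotteries are available, their \emph{menu} is a non-empty convex set $\Lo\subseteq\Lo(c_0)$.

\medskip\noindent\textbf{Stage game.} Once the lotteries have been drawn, independently across individuals, players are matched at random. Each observes both consumption levels and chooses $h$ or $d$. If the actions differ, the $h$-player receives $\sh$ and the $d$-player receives $\sd$, where $\sh>\sd>0$. If they agree, both receive $0$, as in Staab's normalization. For $x>0$ write
\[
A(x)=f(x,\sh)-f(x,0),\qquad B(x)=f(x,\sd)-f(x,0).
\]
A player with consumption $x$ who chooses $h$ with probability $q$, against an opponent who does so with probability $\sigma$, has expected fitness
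\begin{equation}\label{eq:g}
g_x(q,\sigma)=f(x,0)+q(1-\sigma)A(x)+(1-q)\sigma B(x).
\end{equation}
We put $g_0=-\infty$.

\medskip\noindent\textbf{Meta game.} A strategy is a pair $\theta=(L,\phi)$ of a lottery $L\in\Lo$ and a Borel measurable \emph{stage rule} $\phi$. Here $\phi(y|x)$ is the probability of choosing $h$ with own consumption $x$ against consumption $y$. The set of strategies is $\Theta$. The expected fitness of $\theta$ against $\theta'=(L',\psi)$ is
\[
\pi(\theta,\theta')=\iint g_x\bigl(\phi(y|x),\psi(x|y)\bigr)\,dL'(y)\,dL(x).
\]
The integrand is bounded above on the supports, so this is well defined in $[-\infty,\infty)$.

\medskip\noindent\textbf{Types \& stability.} A type $\tau$ is a utility function $u_\tau$ on $\Theta\times\Theta$, and is not observed by others. In the configuration $(\tau,\tau',\epsilon)$, a share $1-\epsilon$ are residents of type $\tau$ and a share $\epsilon$ are mutants of type $\tau'$.

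\begin{define}[Nash equilibrium]
A pair $(\theta,\theta')$ is an equilibrium of $(\tau,\tau',\epsilon)$ if $\theta$ maximizes $(1-\epsilon)u_\tau(\cdot,\theta)+\epsilon u_\tau(\cdot,\theta')$ and $\theta'$ maximizes $(1-\epsilon)u_{\tau'}(\cdot,\theta)+\epsilon u_{\tau'}(\cdot,\theta')$. A strategy $\theta$ is an equilibrium of the pure population if it maximizes $u_\tau(\cdot,\theta)$.
\end{define}

Residents and mutants then have fitness
\[
W=(1-\epsilon)\pi(\theta,\theta)+\epsilon\pi(\theta,\theta'),\qquad
W'=(1-\epsilon)\pi(\theta',\theta)+\epsilon\pi(\theta',\theta').
\]

\begin{define}[Neutral stability]
A type $\tau$ is neutrally stable if for every other type $\tau'$ there is an invasion barrier $\eb>0$ such that $W\ge W'$ in all equilibria of $(\tau,\tau',\epsilon)$ with $0<\epsilon<\eb$.
\end{define}

The comparison is made at positive mutant shares, as in \citet{alger}, whom Staab follows. His Appendix~B expressly allows a stable type's strategy to jump at $\epsilon=0$.

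\section{Results}\label{sec:results}

\subsection{Hierarchy \& the stage game}

Let $p(x)=A(x)/\bigl(A(x)+B(x)\bigr)$ for $x>0$, and $p(0)=\frac12$. The hierarchical rule lets the richer player lead and prescribes the mixed equilibrium at ties:
\[
\phi^*(y|x)=
\begin{cases}
1 & \text{if } x>y,\\
0 & \text{if } x<y,\\
p(x) & \text{if } x=y.
\end{cases}
\]
It is the only equilibrium rule for the preferences in Table~\ref{tab:stage}. For $x\ne y$ the prescribed action is strictly dominant. For $x=y$ a rule gives both players the same probability $q$, and equilibrium requires $(1-q)p(x)=q(1-p(x))$, that is, $q=p(x)$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|cc}
$x>y$ & $h$ & $d$\\ \hline
$h$ & $1$ & $1$\\
$d$ & $0$ & $0$
\end{tabular}
\qquad
\begin{tabular}{c|cc}
$x<y$ & $h$ & $d$\\ \hline
$h$ & $0$ & $0$\\
$d$ & $1$ & $1$
\end{tabular}
\qquad
\begin{tabular}{c|cc}
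$x=y$ & $h$ & $d$\\ \hline
$h$ & $0$ & $p(x)$\\
$d$ & $1-p(x)$ & $0$
\end{tabular}
\caption{Stage game utilities of a row player with consumption $x$ who meets consumption $y$.}
\label{tab:stage}
\end{table}

If the opponent follows $\phi^*$ with high enough probability, a rival rule gains nothing at any pair of consumption levels. Concavity in the social good makes the threshold independent of consumption.

\begin{lemm}\label{lem:stage}
Let $0\le\epsilon\le\sd/(\sd+\sh)$, let $\psi$ be any stage rule, and put $\sigma=(1-\epsilon)\phi^*+\epsilon\psi$. Then for all $x,y\ge0$,
\[
g_x\bigl(\phi^*(y|x),\sigma(x|y)\bigr)\ \ge\ g_x\bigl(\psi(y|x),\sigma(x|y)\bigr).
\]
\end{lemm}

\subsection{Imitation \& the meta game}

Take a lottery $L\in\Lo(c)$ and an aggregate distribution $G$. Let $X,X'$ be drawn from $L$ and $Y$ from $G$, all independently, and define
\begin{equation}\label{eq:V}
V(L\,|\,c,G)=\E\min\{X,Y\}+\tfrac12\,\E\max\{X,X'\}.
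\end{equation}
The first term is positional. It equals average consumption less $\E\max\{Y-X,0\}$, the expected amount by which one falls short of another member of the population. The second term is a dual utility that overweights the better outcomes of one's own lottery. The first term discourages gambling and the second encourages it. They balance exactly at the population distribution.

\begin{lemm}\label{lem:meta}
For all $L,G\in\Lo(c_0)$,
\[
V(G\,|\,c_0,G)-V(L\,|\,c_0,G)=\frac12\int_0^\infty\bigl(L(x)-G(x)\bigr)^2\,dx.
\]
In particular, $G$ is the only maximizer of $V(\cdot\,|\,c_0,G)$ on $\Lo(c_0)$.
\end{lemm}

\subsection{Positional preferences}

We combine the two sets of preferences into a type as in equation~(4) of \citet{staab}:
\begin{equation}\label{eq:type}
u_\tau\bigl((L,\phi),(L',\psi)\bigr)=
\begin{cases}
V(L\,|\,c_0,L') & \text{if } \phi=\phi^*,\\
0 & \text{otherwise.}
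\end{cases}
\end{equation}
The first sentence of the next result is Staab's Proposition~2.

\begin{propos}\label{prop:main}
Under Assumptions~\ref{as:1} and~\ref{as:2}, some preferences $V(L\,|\,c,G)$ over lotteries and some preferences over stage game outcomes form a neutrally stable type. More precisely, for every menu $\Lo$, the type $\tau$ given by Table~\ref{tab:stage}, \eqref{eq:V} and \eqref{eq:type} has the following properties.
\begin{itemize}
\item[(i)] For every mutant strategy $(L',\psi)$ and every $\epsilon\in(0,1)$, exactly one strategy satisfies the residents' equilibrium condition, namely $(L',\phi^*)$.
\item[(ii)] For every type $\tau'$ and every $0<\epsilon\le\sd/(\sd+\sh)$, all equilibria of $(\tau,\tau',\epsilon)$ satisfy $W\ge W'$.
\end{itemize}
\end{propos}

Part (i) comes from Lemma~\ref{lem:meta}, and part (ii) then follows by integrating Lemma~\ref{lem:stage}. Part (i) also shows that stability does not hold merely for want of equilibria: one exists against every mutant who is committed to a strategy.

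\subsection{Rank-dependent preferences}

Write $a(x)=f(x,\sh)$ and $b(x)=f(x,\sd)$. For $x>0$, let $D(x)=a(x)-b(x)>0$ be the gain from leading. We call the goods \emph{weak complements} if $D$ is non-decreasing, which includes all additively separable $f$. They are \emph{strict substitutes} if $D$ is strictly decreasing. Fix $\alpha\in(0,1)$ and put
\[
v(x,r)=b(x)+rD(x),\qquad r_G(x)=\alpha G(x-)+(1-\alpha)G(x),
\]
with $v(0,r)=-\infty$. Staab's type $\tau_R$ is obtained from \eqref{eq:type} by replacing $V$ with\footnote{Formula \eqref{eq:type} enforces $\phi^*$ only if positive utility is attainable. We therefore add a constant to $f$ so that $b(c_0)>0$, which changes no fitness comparison. Staab uses a different mixing probability at ties. This does not matter for $\tau_R$, whose equilibrium lotteries have no atoms (Lemma~\ref{lem:line}).}
\[
V_R(L\,|\,c,G)=\int v\bigl(x,r_G(x)\bigr)\,dL(x).
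\]

\begin{propos}\label{prop:rank}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and let $\Lo=\Lo(c_0)$.
\begin{itemize}
\item[(i)] A pure population of type $\tau_R$ has exactly one equilibrium lottery $G^*$. It has no atoms, and its support is an interval $[t,T]\subset(0,\infty)$. The function $v(x,G^*(x))$ agrees with a straight line on $[t,T]$ and lies strictly below that line elsewhere.
\item[(ii)] If $D$ is non-decreasing on $(0,\infty)$, then $\tau_R$ is neutrally stable, with one invasion barrier for all mutants.
\item[(iii)] If $D$ fails to be non-decreasing on $[t,T]$, then $\tau_R$ is not neutrally stable.
\end{itemize}
\end{propos}

Case (iii) does occur. The function $f(c,s)=k-1/\bigl(c(1+s)\bigr)$, with $k$ a constant, satisfies both assumptions, and its $D(c)$ is a positive multiple of $1/c$.

\section{Discussion}\label{sec:discuss}

\noindent\textbf{Messages \& secret handshakes.} Residents of type $\tau_R$ are indifferent among all fair lotteries on the support of $G^*$. There are therefore equilibria in which they leave part of that support to the mutants. Consumption in this part identifies a mutant, and so acts as a secret handshake in the sense of \citet{robson90}. Where $D$ is decreasing, two mutants who recognize each other gain by letting the poorer one lead. The proof of Proposition~1 in \citet{staab} compares stage rules by letting $\epsilon\to0$ with the mutant's strategy held fixed. It does not reach these equilibria, which change with $\epsilon$. The preferences \eqref{eq:V} remove the indifference, and residents send every message that mutants send.

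\medskip\noindent\textbf{Stability \& prediction.} Proposition~\ref{prop:main} does not say which gambles are taken. By Lemma~\ref{lem:meta}, every lottery in the menu, including a riskless one, is an equilibrium lottery of the pure population. The type is stable because residents change their lottery once mutants are present. The rank-dependent type does single out one non-trivial gamble when the menu is unrestricted, but its stability needs a further condition on fitness, such as complementarity.

\appendix

\section{Proofs}\label{app:proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:stage}}]
For $x=0$ both sides are $-\infty$. Let $x>0$, and drop the argument of $A$, $B$ and $p$. Since $f$ is strictly increasing and concave in $s$, we have $0<B<A\le(\sh/\sd)B$. Hence
\[
\epsilon<\tfrac12<p\le\frac{\sh}{\sd+\sh}\le1-\epsilon.
\]
By \eqref{eq:g}, the left side of the claimed inequality minus the right side equals
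\[
(A+B)\,\bigl[\phi^*(y|x)-\psi(y|x)\bigr]\,\bigl[p-\sigma(x|y)\bigr].
\]
If $x>y$, then $\phi^*(y|x)=1$ and $\sigma(x|y)\le\epsilon$, so both square brackets are non-negative. If $x<y$, then $\phi^*(y|x)=0$ and $\sigma(x|y)\ge1-\epsilon$, so both are non-positive. If $x=y$, the second is $\epsilon$ times the first.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:meta}}]
Writing each expectation as the integral of a tail probability gives
\[
V(L\,|\,c_0,G)=\int_0^\infty\Bigl[(1-L)(1-G)+\tfrac12(1-L^2)\Bigr]dx.
\]
The difference in question is therefore $\int_0^\infty\bigl[(L-G)+\frac12(L-G)^2\bigr]dx$. The term $L-G$ integrates to zero because the means agree. The remaining integral vanishes only if $L=G$, by right-continuity.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:main}}]
(i) Let residents play $(L,\phi)$ and put $G=(1-\epsilon)L+\epsilon L'\in\Lo$. Since $V$ is affine in the aggregate distribution, a resident obtains $V(K\,|\,c_0,G)>0$ from a strategy $(K,\phi^*)$. Any other stage rule gives her $0$. By Lemma~\ref{lem:meta}, her unique best reply is $(G,\phi^*)$. The equilibrium condition thus says that $\phi=\phi^*$ and $L=G$. As $\epsilon>0$, the latter is equivalent to $L=L'$.

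(ii) By (i), any equilibrium has the form $\theta=(L,\phi^*)$, $\theta'=(L,\psi)$. Put $\sigma=(1-\epsilon)\phi^*+\epsilon\psi$. Since $g_x$ is affine in its second argument, Lemma~\ref{lem:stage} gives
\begin{align*}
W&=\iint g_x\bigl(\phi^*(y|x),\sigma(x|y)\bigr)\,dL(y)\,dL(x)\\
&\ge\iint g_x\bigl(\psi(y|x),\sigma(x|y)\bigr)\,dL(y)\,dL(x)=W'.\qedhere
\end{align*}
\end{proof}

\section{Additional Results: The Rank-Dependent Type}\label{app:rank}

Throughout this appendix $\Lo=\Lo(c_0)$. The function $V_R$ is affine in $G$, and the riskless lottery yields at least $b(c_0)>0$. So a resident of type $\tau_R$ best-replies exactly when she uses $\phi^*$ and maximizes $V_R(\cdot\,|\,c_0,G)$ at the aggregate distribution $G$. That fair gambling removes atoms and makes utility linear on the support is known from \citet{ray}, from whom Staab obtains Proposition~\ref{prop:rank}(i). We prove directly all that is needed.

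\begin{lemm}\label{lem:line}
There is a compact interval $J\subset(0,\infty)$, depending only on $a$, $b$ and $c_0$, with the following property. Let $L,L'\in\Lo$, let $G=(1-\epsilon)L+\epsilon L'$ with $0\le\epsilon<1$, and suppose that $L$ maximizes $V_R(\cdot\,|\,c_0,G)$. Then $L$ has no atoms, and there is an affine function $\lambda$ such that
\begin{itemize}
\item[(a)] $v(x,G(x))\le\lambda(x)$ for all $x\ge0$, with equality $L$-almost everywhere;
\item[(b)] $a(x)\le\lambda(x)-1$ for all $x\notin J$.
\end{itemize}
In particular, $L$ is supported in $J$.
\end{lemm}

\begin{proof}
Put $F(x)=v(x,r_G(x))$ and $\widehat F(c)=\sup_{K\in\Lo(c)}\int F\,dK$ for $c>0$. The riskless lottery and Jensen's inequality give $b\le F\le\widehat F\le a$. Mixing lotteries shows that $\widehat F$ is concave. Let $\lambda$ be a supporting line of $\widehat F$ at $c_0$. Then $F\le\lambda$ and $\int F\,dL=\lambda(c_0)=\int\lambda\,dL$, so $F=\lambda$ holds $L$-almost everywhere. Taking limits from the right,
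\[
F(x)\le v(x,G(x))=F(x+)\le\lambda(x),
\]
which proves (a). An atom $x$ of $L$ would have $F(x)=\lambda(x)$, hence $x>0$. It would also be an atom of $G$, making the first inequality strict, which is impossible.

Let $\beta$ be the slope of $\lambda$. From $\lambda(c_0)\le a(c_0)$ and $\lambda\ge b$ we get
\[
\beta\le\beta_1:=2\bigl(a(c_0)-b(c_0/2)\bigr)/c_0.
\]
Since $L$ has mean $c_0$, equality holds in (a) at some $x\in(0,c_0]$. For $y>x$ we have $\lambda(y)\ge v(y,G(x))$. Comparing right derivatives at $x$ and using concavity,
\[
\beta\ge\beta_0:=\min\{a'(c_0),b'(c_0)\}>0.
\]
Thus $\lambda(y)\ge b(c_0)-\beta_1c_0+\beta_0y$ for all $y\ge0$. By Assumption~\ref{as:2}, $a(y)-\beta_0y\to-\infty$ both as $y\to0$ and as $y\to\infty$. This gives $J$ and (b). The last claim follows from (a), (b) and $v\le a$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:rank}}]
\textbf{(i)} For $t>0$ let $\lambda_t$ be the tangent to $b$ at $t$, and put $R_t=(\lambda_t-b)/D$. This function is continuous, vanishes at $t$ and is positive elsewhere. For $r\in(0,1]$, the function $v(\cdot,r)-\lambda_t$ is concave, is positive at $t$ and tends to $-\infty$ at infinity. Hence on $[t,\infty)$ the function $R_t$ takes each value $r\in(0,1]$ exactly once and stays above it afterwards. It follows that
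\[
G_t(x)=
\begin{cases}
0 & \text{if } x\le t,\\
\min\{1,R_t(x)\} & \text{if } x>t
\end{cases}
\]
is a continuous distribution function whose support is a compact interval starting at $t$. By construction $v(x,G_t(x))\le\lambda_t(x)$, with equality exactly on that interval. If $G_t$ has mean $c_0$, it is therefore an equilibrium lottery: it earns $\lambda_t(c_0)$ against itself, and no fair lottery earns more.

Fix $x>0$. By concavity of $b$, the value $G_t(x)$ is non-increasing in $t$. It is continuous in $t$, and it tends to $1$ as $t\to0$ because $\lambda_t(x)\ge b(x/2)+b'(t)x/2\to\infty$. By dominated convergence, the mean $\int_0^\infty(1-G_t)\,dx$ is continuous in $t$ and tends to $0$ as $t\to0$. It is strictly increasing, since the $G_t$ are ordered and distinct, and it exceeds $c_0$ at $t=c_0$. So exactly one $G_t$ has mean $c_0$. Call it $G^*$.

Conversely, let $G$ be an equilibrium lottery of the pure population. By Lemma~\ref{lem:line}, $G$ is continuous and $v(x,G(x))=\lambda(x)$ on its whole support, whose least point $t$ is positive. Then $\lambda(t)=b(t)$ and $\lambda\ge b$, so $\lambda=\lambda_t$ and $G=R_t$ on the support. Being continuous, $G$ takes each value $r\in(0,1]$ at a point of its support. This must be the one point of $[t,\infty)$ where $R_t=r$. Hence $G=G_t$, and so $G=G^*$.

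\medskip
\textbf{(ii)} Take an equilibrium $\theta=(L,\phi^*)$, $\theta'=(L',\psi)$, with $G$, $\lambda$ and $J$ as in Lemma~\ref{lem:line}. We may assume that $L'$ has no atom at $0$, since otherwise $W'=-\infty$. Put $M=\max_J A$ and $m=\min\{1,\min_J B\}>0$. Ties that involve a resident have probability zero. So a mutant with consumption $x$ who meets a resident miscoordinates with probability
\[
e(x)=\int\bigl|\psi(y|x)-\phi^*(y|x)\bigr|\,dL(y).
\]
Let $\bar e=\int e\,dL'$. If everyone followed $\phi^*$, residents would obtain $\int v(x,G(x))\,dL=\lambda(c_0)$. In fact they miscoordinate with probability $\epsilon\bar e$, and then lose at most $M$. Hence
\[
W\ge\lambda(c_0)-\epsilon M\bar e.
\]

Against residents, a mutant with consumption $x$ obtains at most $v(x,L(x))-B(x)e(x)$. Two mutants with consumption $x>y$ obtain at most $a(x)+b(y)$ in total, because $D(x)\ge D(y)$. If $x=y$, each obtains at most $a(x)$. By symmetry, $\pi(\theta',\theta')\le\int v(x,L'(x))\,dL'(x)$. Therefore
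\[
W'\le\int\Bigl[v(x,G(x))-(1-\epsilon)B(x)e(x)\Bigr]dL'(x).
\]
The integrand is at most $\lambda(x)-(1-\epsilon)m\,e(x)$. On $J$ this follows from (a) and $B\ge m$. Outside $J$ it follows from (b) and $m\,e(x)\le1$. So $W'\le\lambda(c_0)-(1-\epsilon)m\bar e$, and $W\ge W'$ whenever $\epsilon\le m/(m+M)$.

\medskip
\textbf{(iii)} Note that $t<c_0<T$. Since $D'$ is continuous, $D$ is strictly decreasing on some non-degenerate interval $I_1\subset(t,T)$ lying on one side of $c_0$. By the intermediate value theorem there is an interval $I_2\subset[t,T]$ on the other side of $c_0$, with $t$ or $T$ as an endpoint, such that $I=I_1\cup I_2$ satisfies $\int_I(x-c_0)\,dG^*=0$. Let $\epsilon>0$ be the $G^*$-probability of $I$. As $I_1$ shrinks to a point so does $I_2$, and so $\epsilon$ can be made arbitrarily small.

Let $L'$ and $L$ be $G^*$ conditioned on $I$ and on its complement, respectively. Both are fair, and $(1-\epsilon)L+\epsilon L'=G^*$. By (i), both earn the maximal value $\lambda_t(c_0)$ of $V_R(\cdot\,|\,c_0,G^*)$. Let $\psi=1-\phi^*$ on $I_1\times I_1$ and $\psi=\phi^*$ elsewhere. If $\tau'$ is a type with constant utility, then $(L,\phi^*)$ and $(L',\psi)$ form an equilibrium of $(\tau_R,\tau',\epsilon)$. Residents never consume in $I_1$, so roles are reversed only between two mutants. Hence $W=\lambda_t(c_0)$ and
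\[
W'=\lambda_t(c_0)+\epsilon\iint_{\{x,y\in I_1,\ x<y\}}\bigl(D(x)-D(y)\bigr)\,dL'(y)\,dL'(x)>W.
\]
The same $\tau'$ serves for all these $\epsilon$, so $\tau_R$ has no invasion barrier against it.
\end{proof}

\end{document}
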